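# A SHORT PROOF OF GLOBAL AND SUPERLINEAR CONVERGENCE OF VARIABLE METRIC METHODS UNDER RITTER'S STEP SIZE CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Ritter's convergence theorems for the Broyden class. The function is convex and twice continuously differentiable with a bounded level set, the matrices are kept positive definite, and the steps satisfy Ritter's inexact line search conditions. Superlinear convergence also requires a limit at which the Hessian is positive definite and Lipschitz, and a fixed update formula other than the symmetric rank one formula. Both theorems follow from one identity, without first proving linear convergence. Two squared terms in Ritter's step size test turn out to be unnecessary. His supplementary claim that the interpolated step eventually passes this test is false as printed. We give a counterexample and prove the claim with those terms deleted.

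AMS (MOS) Subject Classification: 90C30, 90C53

Key Words: Broyden class, inexact line search, potential function, global convergence, superlinear convergence.

## SIGNIFICANCE AND EXPLANATION

Variable metric methods minimize a function by learning its curvature from successive gradients. Their fast convergence is usually explained in stages: the errors decrease geometrically, hence have a finite sum, hence do not spoil the curvature estimate. We show that the first two stages can be omitted. If the search direction is good, the damage to the estimate is paid for by the decrease of the function. If it is bad, the update repairs more than it damages.

## 1. Introduction

The Broyden class [1] contains the DFP and BFGS methods. Powell [10] proved global and superlinear convergence of the DFP method with optimal step sizes on smooth, uniformly convex functions, and Dixon's theorem [5] carries this over to the class. Inexact line searches were treated by Powell [11] for the BFGS method, and by Byrd, Nocedal and Yuan [3] for the convex combinations of the two updates other than DFP itself. The whole class needs more than the Wolfe conditions: Liu, Wang, Wen, Yuan and Zhang [8] have shown that under those conditions the DFP method can fail on a uniformly convex $C^2$ function.

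Ritter [12] gave step size conditions that cover the class (see also [13]). His Theorem 2 asserts global convergence. His Theorem 3 asserts superlinear convergence, boundedness of the matrices and their inverses, and properties of the step sizes. The proofs use eleven lemmas. Trace and determinant estimates yield a product inequality, a counting argument turns this into a linear rate, and the rate is used to bound a second potential, made of the traces of a matrix and of its inverse.

The simplest related analysis known to us is that of Byrd and Nocedal [2], who introduced the potential $\operatorname{tr}B-\ln\det B$ for the BFGS method. It too first proves a linear rate by counting good iterations. It then sums the errors and appeals to the characterization of Dennis and Moré [4]. The quantitative BFGS analyses [6], [14] also establish a linear rate first.

We apply the potential of [2] to a rescaled matrix introduced in [12]. This gives one identity, (2.7), from which global convergence follows in a few lines. The main simplification, which we have not seen elsewhere even for BFGS, is that no linear rate is needed afterwards. Let $g$ be the gradient, $-p$ the unit search direction, and $\theta$ the angle between $g$ and $p$. Near the solution, the variation of the Hessian contributes to the identity an error of order

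$$\|g\|^2=(g'p)^2+\|g\|^2\sin^2\theta .$$

The first term is summable because the function decreases. The second is absorbed by a decrease of at least $\sin^2\theta$ which the identity already contains. The product inequality, the counting argument, the linear rate and the second potential all disappear, and no convergence result is quoted.

Section 2 derives the identity. Section 3 proves Ritter's Theorem 2. Section 4 proves parts i)–v) of his Theorem 3 under a weaker step size test, and part vi), the eventual acceptance of the interpolated step, for that weaker test. Part vi) cannot be proved for the test as printed: Section 5, which the proofs do not use, gives a counterexample.

## 2. Basic properties of variable metric methods

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm on $E^n$, and $G(x)$ is the Hessian of the function $F:E^n\to\mathbb R$ to be minimized.

**Assumption 1.** $F$ is convex, the set $S_0=\{x\mid F(x)\le F(x_0)\}$ is bounded, and $F$ is of class $C^2$ on an open convex set containing $S_0$.

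Starting from $x_0$ and a symmetric positive definite $H_0$, put

$$g_j=\nabla F(x_j),\qquad s_j=H_jg_j,\qquad x_{j+1}=x_j-\sigma_js_j,\qquad \sigma_j>0,$$

$$B_j=H_j^{-1},\qquad p_j=\frac{s_j}{\|s_j\|},\qquad d_j=\frac{g_j-g_{j+1}}{\|\sigma_js_j\|},\qquad m_j=d_j'p_j .$$

We assume $g_j\ne0$ for all $j$, since otherwise a minimizer has been found. We also assume $m_j>0$, which Condition 2 below guarantees. Within one iteration we often omit the index $j$ and write $+$ for $j+1$.

With $h=d'Hd$ and parameters such that $\beta_1m+\beta_2h\neq0$, the update is

$$H_+=K-\frac{\beta_2\,(P'Hd)(P'Hd)'}{\beta_1m+\beta_2h},\qquad K=P'HP+\frac{pp'}m,\qquad P=I-\frac{dp'}m. \tag{2.1}$$

Multiplied out, this is formula (2.5) of [12]. The cases $\beta_2=0$, $\beta_1=0$ and $\beta_1+\beta_2=0$ are the BFGS, DFP and symmetric rank one updates. The matrix $K$ is positive definite, and $Pd=0$ gives $H_+d=Kd=p$.

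Define

$$t=\frac m{p'Bp},\quad u=d-tBp,\quad k=\frac{u'Hu}m,\qquad \varepsilon=\frac{g_+'p}m,\quad w=g_+-\varepsilon d,\quad a=w'H_+w .$$

Then $u'p=w'p=0$ and $h=m(t+k)$. Since $g=\|s\|(d-u)/t$, the vector $w+\|s\|u/t$ is a multiple of $d$. It is orthogonal to $p$, so it vanishes. Using also $H_+d=p$, we have

$$w=-\frac{\|s\|}t\,u,\qquad g_+'H_+g_+=a+\varepsilon^2m. \tag{2.2}$$

As in [12], the deviation from the BFGS update is measured by

$$\gamma=\frac{\beta_1+\beta_2t}{\beta_1+\beta_2(t+k)}. \tag{2.3}$$

If $w=0$, then $\gamma=1$. Any term with a factor $1-\gamma$ is understood to be zero when $\gamma=1$.

For a positive definite matrix $M$, a vector $v\ne0$ and a number $\tau$, write

$$M[v,\tau]=M+(\tau-1)\frac{Mvv'M}{v'Mv}.$$

The matrix $M^{-1/2}M[v,\tau]M^{-1/2}$ has eigenvalues $\tau,1,\dots,1$. Hence $M[v,\tau]$ is positive definite exactly when $\tau>0$. It then lies between $\min\{1,\tau\}M$ and $\max\{1,\tau\}M$, and

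$$\det M[v,\tau]=\tau\det M,\qquad M[v,\tau]^{-1}=M^{-1}+\frac{1-\tau}{\tau}\,\frac{vv'}{v'Mv}. \tag{2.4}$$

**Lemma 1.** Let $H$ be positive definite. Then $H_+$ is positive definite if and only if $\gamma>0$. In that case $a=\gamma\,w'Hw$ and

$$B_+=B-\frac{Bpp'B}{p'Bp}+\frac{dd'}m+(1-\gamma)\frac{ww'}a,\qquad \det B_+=\frac t\gamma\det B. \tag{2.5}$$

*Proof:* We start from the classical BFGS formulas (for the determinant see [9])

$$K^{-1}=B-\frac{Bpp'B}{p'Bp}+\frac{dd'}m,\qquad \det K^{-1}=t\det B .$$

The first holds because its right side maps $Kd=p$ to $d$ and, for $y'p=0$, maps $Ky=Hy-(d'Hy/m)p$ to $y$. The second holds because $K^{-1}H$ is the identity plus two rank one terms, so that its determinant is $\det\begin{pmatrix}0&1\\-t&1+h/m\end{pmatrix}=t$.

From $P'p=0$ and $Pu=u$ we get $P'Hd=Ku$ and $u'Ku=u'Hu=mk$. Thus $H_+=K$ if $w=0$. Otherwise (2.1)–(2.3) give $H_+=K[u,\gamma]=K[w,\gamma]$, and (2.4) applies. ∎

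From now on the parameters, which may depend on $j$, are such that every $H_j$ is defined and positive definite. With $\gamma_{-1}=1$, Ritter's rescaled matrix and its Byrd–Nocedal potential are

$$A_j=B_j[p_j,\gamma_{j-1}],\qquad \psi_j=\operatorname{tr}A_j-\ln\det A_j .$$

Each eigenvalue $\lambda$ of $A_j$ contributes $\lambda-\ln\lambda\ge\max\{1,\lambda/2,-\ln\lambda\}$ to $\psi_j$. Therefore $\psi_j\ge1$ and $\|A_j\|\le2\psi_j$, and a bound on $\psi_j$ also bounds $\|A_j^{-1}\|$.

Let $\theta_j\in[0,\pi/2)$ be the angle between $g_j$ and $p_j$, and put

$$b_j=A_jp_j=\frac{\gamma_{j-1}g_j}{\|s_j\|},\qquad T_j=\frac{\|b_j\|^2}{b_j'p_j},\qquad \varphi_j=(1-\gamma_j)\left[\frac{\|w_j\|^2}{a_j}-\frac{\|g_{j+1}\|^2}{g_{j+1}'H_{j+1}g_{j+1}}\right].$$

Then

$$T\le\|A\|\le2\psi,\qquad b'p=T\cos^2\theta,\qquad \|b-p\|^2=(T-1)^2\cos^2\theta+\sin^2\theta. \tag{2.6}$$

**Lemma 2.** At every iteration

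$$\psi_+-\psi=\frac{\|d\|^2}m-(T-\ln T)+\ln\frac{\cos^2\theta}m+\varphi. \tag{2.7}$$

*Proof:* By definition $A_+=B_+-(1-\gamma)g_+g_+'/(g_+'H_+g_+)$ and $B-Bpp'B/(p'Bp)=A-bb'/(b'p)$. So (2.4) and (2.5) give

$$\operatorname{tr}A_+=\operatorname{tr}A-T+\frac{\|d\|^2}m+\varphi,\qquad \det A_+=t\det B=\frac m{b'p}\det A .$$

Insert $b'p=T\cos^2\theta$. ∎

## 3. Convergence

The next two conditions are those of [12], with the constants renamed.

**Condition 1.** The sequence $\{\varphi_j\}$ is bounded above.

**Condition 2.** For constants $0<c_1<c_2<1$ with $c_1<\frac12$, and every $j$:

i) $g_{j+1}'p_j\le c_2\,g_j'p_j$.

ii) Either $F(x_{j+1})\le F(x_j)-c_1\sigma_jg_j's_j$, or $\sigma_j\ge\sigma_j^\circ$ and $F(x_{j+1})\le F(x_j-\sigma_j^\circ s_j)$. Here $\sigma_j^\circ$ is the least positive root of $F(x_j-\sigma s_j)=F(x_j)-c_1\sigma g_j's_j$.

iii) The step $\sigma_j^*$ is taken whenever it meets the other requirements in force, where

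$$\sigma_j^*=1\ \text{ if }\beta_2=0,\qquad \sigma_j^*=\frac{g_j's_j}{2\,(F(x_j-s_j)-F(x_j)+g_j's_j)}\ \text{ if }\beta_2\ne0 .$$

Under Assumption 1 the set $S_0$ is compact and convex. Let $D$ be its diameter, and let $\Lambda>0$ bound $\|G(x)\|$ on it. The following estimates are standard [11], [15], [17].

**Lemma 3.** Assumption 1 and Condition 2 i), ii) imply

$$\|d_j\|^2\le\Lambda m_j,\qquad m_j\ge\frac{1-c_2}D\,g_j'p_j,\qquad \sum_j(g_j'p_j)^2<\infty .$$

*Proof:* The iterates lie in $S_0$. We have $d=\bar Gp$, where $\bar G$ is the mean of the Hessian over the step. Since $0\le\bar G\le\Lambda I$, it follows that $\|d\|^2\le\Lambda m$ and $m\le\Lambda$.

Part i) of the condition reads $\|\sigma s\|m\ge(1-c_2)g'p$. This gives the second claim, and also $\|\sigma s\|\ge(1-c_2)g'p/\Lambda$. Taylor's theorem gives $\|\sigma^\circ s\|\ge2(1-c_1)g'p/\Lambda$. In both cases of ii), therefore,

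$$F(x)-F(x_+)\ge c_1(1-c_2)(g'p)^2/\Lambda .$$

Sum over $j$. ∎

**Theorem 1** ([12, Theorem 2]). Suppose that Assumption 1 and Conditions 1 and 2 hold, with any parameters that keep the matrices positive definite. Then $g_j\to0$, and all cluster points of $\{x_j\}$ minimize $F$.

*Proof:* Suppose $\inf\|g_j\|>0$. By Lemma 3,

$$\frac{\cos^2\theta_j}{m_j}=\frac{(g_j'p_j)^2}{\|g_j\|^2m_j}\le\frac{D\,g_j'p_j}{(1-c_2)\|g_j\|^2}\to0 .$$

The other terms on the right of (2.7) are bounded above. Hence $\psi_{j+1}-\psi_j\to-\infty$, contrary to $\psi_j\ge1$. So $\inf\|g_j\|=0$.

Convexity gives $F(x_j)-\min F\le D\|g_j\|$, so the decreasing sequence $F(x_j)$ tends to $\min F$. Every cluster point is thus a minimizer, and $g_j\to0$ by compactness. ∎

## 4. Superlinear convergence

**Assumption 2.** The iterates converge to a point $z$ at which $G(z)$ is positive definite, and $\|G(x)-G(z)\|\le L\|x-z\|$ for all $x$ near $z$.

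In this section $\beta_1,\beta_2$ are fixed and $\beta_1+\beta_2\ne0$. As in [12], they may be adjusted when necessary: at an iteration where they fail to define a positive definite $H_{j+1}$, any pair that does so may be used. Put

$$\xi_j=\frac{|\varepsilon_j|\,\|g_{j+1}\|}{a_j},\qquad \zeta_j=\frac{|\varepsilon_j|\,(\|s_{j+1}\|+|\varepsilon_j|)}{a_j}.$$

**Condition 3.** For a constant $\delta>0$ and positive numbers $\nu_j$ with finite sum,

$$|1-\gamma_j|\,\xi_j\le\delta\nu_j,\qquad \frac{|1-\gamma_j|}{\gamma_j}\,\zeta_j\le\delta\nu_j, \tag{4.1}$$

$$|g_{j+1}'p_j|\le|\nabla F(x_j-\sigma_j^*s_j)'p_j| . \tag{4.2}$$

Ritter's Condition 3 has $\max\{\xi_j,\xi_j^2\}$ and $\max\{\zeta_j,\zeta_j^2\}$ in place of $\xi_j$ and $\zeta_j$. It therefore implies ours.

We may assume $G(z)=I$. Indeed, with $R=G(z)^{1/2}$, the substitution $x\mapsto Rx$, $H_j\mapsto RH_jR$ preserves the iteration, the step sizes, $\gamma_j$, $a_j$, Condition 2 and (4.2). It multiplies norms and $\varepsilon_j$ by factors bounded above and away from zero, so in (4.1) only $\delta$ changes. All quantities now refer to the new coordinates. Estimates are meant for large $j$, and $C$ denotes constants independent of $j$.

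**Lemma 4.** Let Assumptions 1 and 2, Condition 2 i), ii) and (4.1) hold. Then $\{A_j\}$ and $\{A_j^{-1}\}$ are bounded, $d_j-p_j\to0$, and

$$\sum_jr_j^2<\infty,\qquad\text{where } r_j=\|b_j-p_j\|+\|g_j\| .$$

*Proof:* Take a ball about $z$ on which $G(x)\ge\frac12I$ and the Lipschitz bound holds. If $y$ is in the ball and $F(y)\le F(x_j)$, then $0\ge g_j'(y-x_j)+\frac14\|y-x_j\|^2$. Choosing $y=z$ and $y=x_{j+1}$ gives

$$\|z-x_j\|\le4\|g_j\|,\qquad \|\sigma_js_j\|\le4\|g_j\|. \tag{4.3}$$

Now $\|d-p\|\le L\max\{\|x-z\|,\|x_+-z\|\}$. Hence $\|d-p\|$ tends to zero and is also $O(\|g\|)$, and $m\to1$. We use one bound on each half of $1=\cos^2\theta+\sin^2\theta$:

$$\frac{\|d-p\|^2}m\le C\|g\|^2\cos^2\theta+\tfrac12\sin^2\theta=C(g'p)^2+\tfrac12\sin^2\theta. \tag{4.4}$$

Next, (2.2) and $T_+=\gamma\|g_+\|^2/(g_+'H_+g_+)$ give

$$\varphi=\frac{1-\gamma}a\left(\|w\|^2-\|g_+\|^2+\frac{\varepsilon^2m\,T_+}\gamma\right).$$

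Since $|\varepsilon|\le\|g_+\|/m$, we have $\|w\|^2-\|g_+\|^2=O(|\varepsilon|\,\|g_+\|)$. So (4.1) and (2.6) imply

$$|\varphi|\le C\nu(1+T_+)\le3C\nu\,\psi_+ . \tag{4.5}$$

In (2.7) use $\ln\cos^2\theta\le-\sin^2\theta$ and

$$\frac{\|d\|^2}m-\ln m\le\frac{\|d\|^2+1}m-1=1+\frac{\|d-p\|^2}m .$$

With (4.4) and (4.5) this yields

$$(1-C\nu_j)\,\psi_{j+1}+(T_j-1-\ln T_j)+\tfrac12\sin^2\theta_j\le\psi_j+C(g_j'p_j)^2. \tag{4.6}$$

The second and third terms on the left are nonnegative. Drop them and iterate from a large index $J$. By Lemma 3 and $\sum\nu_j<\infty$,

$$\sup_{j\ge J}\psi_j\le\Big(\psi_J+C\sum_{j\ge J}(g_j'p_j)^2\Big)\prod_{j\ge J}(1-C\nu_j)^{-1}<\infty .$$

Thus $A_j$ and $A_j^{-1}$ are bounded. Summing (4.6) now shows that $\sum(T_j-1-\ln T_j)$ and $\sum\sin^2\theta_j$ are finite. Hence $T_j\to1$ and $\sum(T_j-1)^2<\infty$, and (2.6) gives $\sum\|b_j-p_j\|^2<\infty$. Finally, $\|g_j\|=g_j'p_j/\cos\theta_j$ is square summable by Lemma 3, because $\cos\theta_j\to1$. ∎

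The next dichotomy, and the idea of its proof, are Ritter's.

**Lemma 5.** Under the hypotheses of Lemma 4, $\gamma_j$ has a limit $\gamma_\infty>0$. Either $\gamma_\infty=1$, or $\beta_1\beta_2<0$ and $\gamma_\infty=-\beta_1/\beta_2$.

*Proof:* We have $u=d-(m/b'p)\,b$. Since $u'p=0$, (2.4) gives $u'Hu=u'A^{-1}u$. By Lemma 4, therefore,

$$u_j\to0,\qquad k_j\to0,\qquad t_j/\gamma_{j-1}=m_j/b_j'p_j\to1. \tag{4.7}$$

If $\beta_2=0$, then $\gamma_j=1$. If $\beta_1=0$, no adjustment is ever needed, and $1/\gamma_j=1+k_j/t_j=1+o(1)/\gamma_{j-1}$. So $1/\gamma_j$ is bounded, and hence tends to 1.

In the remaining case $\kappa=-\beta_1/\beta_2$ is neither 0 nor 1, and (2.3) reads

$$\gamma=\frac{t-\kappa}{t-\kappa+k}. \tag{4.8}$$

If $\gamma_j\to\kappa$, then $\kappa>0$ and we are done. Otherwise there is $\alpha$ with $0<\alpha<|1-\kappa|$ such that $|\gamma_{j-1}-\kappa|\ge\alpha$ for infinitely many $j$. For any sufficiently large such $j$, (4.7) gives $|t_j-\kappa|\ge\alpha/2$, so (4.8) equals $1+O(k_j)$. No adjustment is then made, and $|\gamma_j-\kappa|\ge\alpha$ again. By induction $\gamma_j=1+O(k_j)$ for all large $j$. ∎

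**Theorem 2** (cf. [12, Theorem 3]). Suppose that $\beta_1+\beta_2\neq0$ and that Assumptions 1 and 2, Condition 2 i), ii) and Condition 3 hold. Let $\hat\sigma_j$ be the optimal step size.

i) $\{\|H_j\|\}$ and $\{\|H_j^{-1}\|\}$ are bounded.

ii) The ratios $\|g_{j+1}\|/\|g_j\|$ and $\|x_{j+1}-z\|/\|x_j-z\|$ tend to zero.

iii) Both sequences of ratios are square summable.

iv) If $\gamma_j\to1$, as is always the case when $\beta_1\beta_2\ge0$, then $\sigma_j\to1$ and $\hat\sigma_j\to1$.

v) Otherwise $\beta_1\beta_2<0$, $\gamma_j\to-\beta_1/\beta_2$, and both $\sigma_j$ and $\hat\sigma_j$ tend to $-\beta_2/\beta_1$.

vi) If $\gamma_j\to1$ and $\|g_j\|=O(\nu_j)$, then for all large $j$ the step $\sigma_j^*$ satisfies Condition 2 i), ii), (4.1) and (4.2). With these requirements, Condition 2 iii) thus gives $\sigma_j=\sigma_j^*$.

*Proof:* Since $A_j=B_j[p_j,\gamma_{j-1}]$, part i) follows from Lemmas 4 and 5. In particular $\|s\|$ and $\|g\|$ have the same order.

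By (4.3), for $\sigma\geq0$ in any bounded range the Hessian is $I+O(\|g\|)$ between $x$ and $x-\sigma s$. Hence

$$\nabla F(x-\sigma s)=g-\sigma s+O(\|g\|^2), \tag{4.9}$$

$$F(x-\sigma s)=F(x)-\sigma g's+\tfrac12\sigma^2\|s\|^2\,(1+O(\|g\|)). \tag{4.10}$$

Put $\bar\sigma_j=g_j's_j/\|s_j\|^2=b_j'p_j/\gamma_{j-1}$. Then $\bar\sigma_j\to1/\gamma_\infty$, and (4.9) gives

$$\nabla F(x-\sigma s)'p=\|s\|\,(\bar\sigma-\sigma+O(\|g\|)). \tag{4.11}$$

This expression changes sign within $O(\|g\|)$ of $\bar\sigma$, so $\hat\sigma=\bar\sigma+O(\|g\|)$ by convexity.

If $\beta_2\ne0$, then (4.10) with $\sigma=1$ gives $\sigma^*=\bar\sigma+O(\|g\|)$. If $\beta_2=0$, then $|\sigma^*-\bar\sigma|=|1-b'p|\le r$. The steps $\sigma_j$ are bounded by (4.3). In both cases, then, (4.2) and (4.11) imply

$$\sigma_j=\bar\sigma_j+O(r_j).$$

With Lemma 5 this proves iv) and v). Moreover, $\|g-\bar\sigma s\|=\|g\|\sin\theta\le r\|g\|$ by (2.6), so (4.9) yields

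$$\|g_{j+1}\|=O(r_j\|g_j\|). \tag{4.12}$$

Since $g_j\to0$, we have $\nabla F(z)=0$ and $\|g_j\|/\|x_j-z\|\to1$. Parts ii) and iii) now follow from $\sum r_j^2<\infty$.

For vi), let all quantities of iteration $j$ be computed with the trial step $\sigma_j^*$. Both $\sigma^*$ and $\bar\sigma$ tend to 1, so (4.11) and (4.10) give

$$\frac{g_+'p}{g'p}\to0<c_2,\qquad \frac{F(x)-F(x_+)}{\sigma^*g's}\to\frac12>c_1 .$$

Thus Condition 2 i), ii) holds, and (4.2) holds with equality.

It remains to check (4.1), which is trivial if $\beta_2=0$. Let $\beta_2\ne0$ and $\kappa=-\beta_1/\beta_2$. By (4.9) we have $d-p\to0$, so (4.7) holds for the trial step too. Hence $t\to1\ne\kappa$ and $k\to0$. By (4.8) the trial update is defined and $\gamma\to1$. We may assume $\gamma\ne1$. Then $H_+=K[w,\gamma]$ is positive definite and bounded.

Lemma 1 and (2.2) give $a=\gamma\|s\|^2mk/t^2$, and (4.8) gives $1-\gamma=\gamma k/(t-\kappa)$. Therefore

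$$\frac{|1-\gamma|}a=\frac{t^2}{m\,|t-\kappa|\,\|s\|^2}, \tag{4.13}$$

which has exact order $\|g\|^{-2}$. By (4.11), $\varepsilon=O(\|g\|^2)$. As in (4.12), $\|g_+\|=o(\|g\|)$, and so $\|s_+\|=o(\|g\|)$. Both left sides in (4.1) are consequently $o(\|g_j\|)=o(\nu_j)$. This remains true in the original coordinates, so (4.1) eventually holds for the prescribed $\delta$. ∎

For the BFGS method, the proof that $\sigma_j^*=1$ is acceptable uses neither (4.2) nor $\nu_j$. In that case Condition 2 alone implies Condition 3 for large $j$, and hence the theorem.

## 5. The squared terms in the step size test

Parts i)–v) of Theorem 2 apply in particular under Ritter's Condition 3. To obtain vi) for that condition, he asserts that $\|w\|/\|g_+\|$ stays away from zero at the trial step. When this is so, $\xi$ and $\zeta$ are bounded, and the proof above covers the squared terms as well. In general, however, both the assertion and its conclusion fail.

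The example prescribes a planar trajectory and then interpolates. This technique is used by Yuan [16], and in the form below by Liu, Li and Wen [7].

**Proposition.** Let $\beta_2\ne0$ and $\beta_1\beta_2\ge0$, as in the DFP method, and let $c_1,c_2,\delta$ be given. There are a uniformly convex function on $E^2$ and a run satisfying Assumptions 1 and 2, Condition 2, and Ritter's Condition 3 with $\nu_j=\|g_j\|$, in which every $\sigma_j^*$ violates the last condition. In particular $\sigma_j\ne\sigma_j^*$ for all $j$.

*Proof:* Let $e_0,e_1$ be orthonormal and $e_{j+2}=e_j$. Put $\rho_0=\frac14$, $\rho_{j+1}=\rho_j^3$ and

$$g_0=\rho_0e_0,\qquad g_1=\rho_1e_1,\qquad g_{j+2}=\rho_{j+2}\,\frac{g_j-g_{j+1}}{\|g_j-g_{j+1}\|}.$$

The unit vectors $g_{j+2}/\rho_{j+2}$ and $g_j/\rho_j$ differ by at most $2\rho_j^2$. The even and the odd ones therefore converge to limits within $\frac14$ of $e_0$ and $e_1$. Apply to all $g_j$ the linear map that sends these limits to $e_0$ and $e_1$. Then $g_j=\rho_je_j+O(\rho_j^3)$, and $g_{j+2}$ is still parallel to $g_j-g_{j+1}$.

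Let $y_j$ be the orthogonal projection of $g_j$ on the line perpendicular to $g_{j+1}$, and let $x_j=\sum_{i\ge j}y_i$. Both $y_j$ and $x_j$ equal $g_j+O(\rho_j^3)$. Take a smooth function $\chi$ that equals 1 near 0 and vanishes for $\|x\|\ge\frac12$, and set

$$F(x)=\tfrac12\|x\|^2+\sum_{j\ge J}\chi\Big(\frac{x-x_j}{\rho_j}\Big)\big(\rho_j^3+(g_j-x_j)'(x-x_j)\big).$$

For large $J$ the terms are supported in the disjoint annuli $\rho_j/3\le\|x\|\le2\rho_j$, and their derivatives of order $i\le2$ are $O(\rho_j^{3-i})$. So $F$ is $C^2$ and uniformly convex, with $G(x)=I+O(\|x\|)$ and $F(x)=\frac12\|x\|^2+O(\|x\|^3)$. Also $\nabla F(x_j)=g_j$ for $j\ge J$.

Start at $x_J$ with a positive definite $H_J$ such that $H_Jg_J=y_J$, and take optimal steps. If $s_j$ is a positive multiple of $y_j$, the next point is $x_j-y_j=x_{j+1}$, because $g_{j+1}'y_j=0$. Then $d_j's_{j+1}=p_j'g_{j+1}=0$, so $s_{j+1}$ is perpendicular to $g_{j+2}$. As $g_{j+1}'s_{j+1}>0$, it is a positive multiple of $y_{j+1}$. The method therefore generates $\{x_j\}$.

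Optimal steps satisfy Condition 2 i), ii). They also satisfy Ritter's Condition 3, since $\varepsilon_j=0$ and $a_j>0$. By Theorem 2, $H_j$ and $B_j$ are bounded and $\sigma_j\to1$. Thus $x_j-s_j=o(\rho_j)$, and

$$2\,(F(x_j-s_j)-F(x_j)+g_j's_j)=\|s_j\|^2-(2+o(1))\rho_j^3 .$$

Since $\bar\sigma_js_j=y_j$ and $\|s_j\|\sim\rho_j$, the trial point is

$$x_j-\sigma_j^*s_j=x_{j+1}-(2+o(1))\rho_j\,y_j .$$

Its norm is asymptotic to $2\rho_j^2$. It therefore lies outside all the annuli and coincides with its own gradient $g_+$. For the trial step, then, $\|g_+\|\sim|\varepsilon|\sim2\rho_j^2$.

In the direction perpendicular to $p_j$, the component of $g_+$ has size asymptotic to $\rho_j^3$, and that of $d$ is $O(\rho_j^2)$. Hence $\|w\|\sim\rho_j^3$, and $a=\gamma\,w'Hw$ has exact order $\rho_j^6$. By (4.13),

$$|1-\gamma|\,\xi^2=\frac{|1-\gamma|}a\cdot\frac{\varepsilon^2\|g_+\|^2}a$$

has exact order $\rho_j^{-2}\rho_j^8\rho_j^{-6}=1$. It exceeds $\delta\nu_j$ from some index on. Start the run at that index. ∎
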